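\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Posterior Contraction in Functional Mixed Membership Models with Unknown Allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional mixed membership models describe each curve as a convex combination of dependent Gaussian features. Their posterior is known to be weakly consistent when the allocations are known and every curve is densely observed. In this paper, we remove both requirements. The allocations are latent Dirichlet vectors with an unknown parameter, and the number of features is arbitrary. For every true parameter outside an explicit closed null set, we show that the posterior recovers, up to labels, the Dirichlet parameter, the means, the covariances, the symmetrized cross-covariances and the noise variance at the optimal rate $N^{-1/2}$. With quadratic or cubic splines, two randomly placed observations per curve are enough, and one is not. No pure observations and no compactness of the parameter space are required. At almost every parameter we also obtain consistent selection of the number of features and, for the saturated covariance model, a Bernstein--von Mises theorem.
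\end{abstract}

\section{Introduction}

Clustering assigns each statistical unit to one of several subpopulations. Mixed membership models instead give each unit a vector of proportions, called its \emph{allocation}, which records how strongly it expresses each of $K$ latent features. \citet{marco} brought this idea to functional data. In their model a curve is a convex combination of $K$ Gaussian processes spanned by $P$ basis functions. The processes may be dependent, so the mean of a curve is linear in its allocation and its covariance is quadratic in it.

The main theoretical result of \citet[Lemma 3.2]{marco} is weak posterior consistency. It assumes that all allocations are known and that each curve is observed at more than $KP$ points. In applications, however, the allocations are what one hopes to learn. The obstacle identified by those authors is the \emph{rescaling problem}: contracting the allocations while moving the features apart does not change the conditional likelihood. They regarded consistency with unknown allocations as out of reach. The multivariate counterpart of their result is also conditional on the allocations \citep{marcoMV}, and the identifiability conditions in the covariate-adjusted model of \citet{marcoCov} treat the allocations as parameters.

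More is known when the features are deterministic. \citet{yurochkin} and \citet{wu} studied a Dirichlet distribution on an unknown simplex observed with noise, and \citet{chakraborty} obtained posterior contraction rates for mixtures of noisy polytopes. \citet{nguyen} and \citet{nguyenho} treated admixtures, in which each measurement comes from a single feature. For convex combinations of random features, the closest work is that of \citet{dharmawan}. They noted that rescaling does not preserve a Beta law, and proved identifiability for scalar data with two independent features by expanding the moment generating function at an endpoint of the unit interval. Our starting point, Lemma \ref{lem:expansion}, is a multivariate form of their expansion.

In this manuscript, we treat unknown allocations, any number of features, and unknown dependence between them. In this generality the parameters cannot be read off one coefficient at a time. We regard the coefficients of the expansion as functions of the direction, and show that their complex poles, which form an arrangement of conics, determine the whole model from a single vertex of the simplex. Three-dimensional marginals suffice for this argument whatever the value of $K$, which is why sparse designs can be handled. The same calculation shows that the Fisher information is nonsingular, and a description of the limit points of the model removes the need for compactness. The result, Theorem \ref{thm:main}, replaces conditional weak consistency by unconditional contraction of the parameters at rate $N^{-1/2}$, and lowers the number of points per curve from $KP+1$ to two.

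Section \ref{sec:model} sets out the model and the prior. Section \ref{sec:inference} states the results on identifiability and contraction. Section \ref{sec:examples} works out the two-feature case and shows which conclusions cannot be improved, and Section \ref{sec:discussion} discusses what remains open. All proofs are in Appendix \ref{app}.

\section{Functional Mixed Membership}\label{sec:model}

\subsection{Sampling Model}

Let $b_1,\dots,b_P$ be continuous, linearly independent functions on a compact set $\cT\subset\R^d$, and let $B(t)=(b_1(t),\dots,b_P(t))^\top$. Curve $i$ is observed at $\bt_i=(t_{i1},\dots,t_{in_i})$, and we write $S(\bt_i)=[B(t_{i1})\cdots B(t_{in_i})]$. The hierarchical model of \citet{marco} is
\begin{equation}\label{eq:model}
Y_i=S(\bt_i)^\top X_i+\sigma\varepsilon_i,\qquad X_i=\sum_{k=1}^K Z_{ik}(\nu_k+\Phi_k\chi_i),\qquad i=1,\dots,N,
\end{equation}
where $Z_i\sim\mathrm{Dir}(\alpha)$, $\chi_i\sim\mathcal N(0,I_M)$ and $\varepsilon_i\sim\mathcal N(0,I_{n_i})$ are independent and unobserved. The parameter is $\theta=(\alpha,\nu,\Phi,\sigma^2)$, with $\alpha\in(0,\infty)^K$, $\nu_k\in\R^P$, $\Phi_k\in\R^{P\times M}$ and $\sigma^2>0$. We put $\alpha_+=\sum_k\alpha_k$.

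Feature $k$ has mean function $B(t)^\top\nu_k$. Its cross-covariance with feature $l$ is $B(s)^\top\Sigma_{kl}B(t)$, where $\Sigma_{kl}=\Phi_k\Phi_l^\top$. When $M\ge KP$ the model is \emph{saturated}, meaning that $\Sigma=(\Sigma_{kl})$ can be any positive semidefinite matrix. Given $Z_i$, the covariance of $X_i$ is $\sum_{k,l}Z_{ik}Z_{il}C_{kl}$, where
\[
C_{kl}=\tfrac12(\Sigma_{kl}+\Sigma_{lk}).
\]
Thus the data depend on $\theta$ only through
\[
\omega=\omega(\theta)=\big(\alpha,\ \nu_1,\dots,\nu_K,\ (C_{kl})_{k\le l},\ \sigma^2\big),
\]
which is the target of inference. We view $\omega$ as a point of a Euclidean space, each $C_{kl}$ ranging over the symmetric matrices.

\subsection{Prior Distributions}

\citet{marco} give $\alpha_+$ an exponential prior, $\alpha/\alpha_+$ a Dirichlet prior, $\Phi$ a multiplicative gamma process prior, and $\sigma^2$ an inverse gamma prior. Each $\nu_k$ has a first-order random walk prior, which is flat in the direction $(1,\dots,1)^\top$. This flat direction must be removed once the allocations are unknown.

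\begin{lemma}\label{lem:improper}
For $K\ge2$, the prior just described gives an improper posterior for every data set.
\end{lemma}

We therefore work under the following condition.

\begin{assumption}\label{as:prior}
The prior $\Pi$ is a probability measure with a continuous, positive Lebesgue density in $\theta$.
\end{assumption}

The prior above satisfies Assumption \ref{as:prior} once any positive multiple of the identity is added to the random walk penalty matrix. Indeed, given the precision parameters, $(\nu,\Phi)$ then has a Gaussian density bounded by a constant times a product of positive powers of those parameters. They have moments of all orders, so dominated convergence applies.

\section{Posterior Inference}\label{sec:inference}

\subsection{Sampling Designs and Regular Parameters}

We make two further assumptions.

\begin{assumption}\label{as:truth}
The data follow \eqref{eq:model} at some $\theta_0$, with $K\ge2$, $P\ge3$ and $M\ge3$.
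\end{assumption}

\begin{assumption}\label{as:design}
The designs $\bt_i$ are i.i.d.\ and independent of the latent variables, $1\le n_i\le n_{\max}$, and one of the following holds.
\begin{itemize}
\item[(D1)] With positive probability, $n_i>P$ and $S(\bt_i)$ has rank $P$.
\item[(D2)] The $b_p$ are the B-splines of degree $\rho\in\{2,3\}$ with simple interior knots on an interval $\cT$. Every nonempty open subset of $\cT^2$ contains, with positive probability, some $(t_{ij},t_{ij'})$ with $j\ne j'$.
\item[(D3)] Every nonempty open subset of $\cT^3$ contains, with positive probability, some $(t_{ij},t_{ij'},t_{ij''})$ with distinct indices.
\end{itemize}
\end{assumption}

Design (D1) includes a common fixed grid. Design (D2) allows $n_i=2$ for all $i$, and (D3) allows $n_i=3$ with any basis and any domain. We write $\omega_0=\omega(\theta_0)$, and $P_\omega$ for the law of $(\bt_i,Y_i)$.

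Each design comes with a family of coordinate subspaces of $\R^P$, which we call \emph{blocks}. Under (D1) the only block is $\R^P$. Under (D2) the blocks have coordinates $\{p,\dots,p+\rho\}$, those of the splines that are active on the $p$th knot interval $I_p$. Under (D3) we first change basis so that the $P$ unit vectors are values of $B$, which is possible by linear independence. The blocks then have coordinates $\{1,p,p'\}$ with $1<p<p'$.

For $u\in\R^P$, define the linear and quadratic forms
\begin{gather*}
\mu_k(u)=u^\top\nu_k,\qquad g_{kl}(u)=u^\top C_{kl}u,\\
d_{kl}=\mu_k-\mu_l,\qquad q_{kl}=g_{kk}-g_{kl},\qquad h_{klm}=g_{kk}-g_{kl}-g_{km}+g_{lm}.
\end{gather*}
Since $h_{kll}(u)=\|(\Phi_k-\Phi_l)^\top u\|^2$, we have
\begin{equation}\label{eq:qpos}
2q_{kl}=g_{kk}-g_{ll}+h_{kll},\qquad h_{kll}\ge0.
\end{equation}
We say that $\omega$ is in \emph{general position} on a subspace $E$ if, with all forms restricted to $E$, the following hold.
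\begin{itemize}
\item[(G1)] The forms $g_{11},\dots,g_{KK}$ are distinct.
\item[(G2)] For each $k$ there is a three-dimensional subspace of $E$ with two properties. On it, the $d_{kl}$, $l\ne k$, are nonzero and pairwise nonproportional. In its complex projective plane, the conics $q_{kl}=0$, $l\ne k$, are nonsingular, any two meet in four distinct points, and no three have a common point.
\item[(G3)] Either (a) $\mu_1,\dots,\mu_K$ are affinely independent, or (b) no two of $0,\alpha_1,\dots,\alpha_K$ differ by an integer.
\end{itemize}
We call $\omega$ \emph{regular} if it is in general position on every block and satisfies the following conditions, which concern only the sparse designs.
\begin{itemize}
\item[(G4)] Under (D2) or (D3), any two of the $\nu_k$ differ in every coordinate.
\item[(G5)] Under (D2), let $s\in I_p$ and $t\in I_{p'}$ vary over any two knot intervals with $p<p'$, and let $x,y\in\R$. The polynomials $g_{kk}(B(s))$ are distinct. For each $k$, each of
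\[
\Big\{\frac1{q_{kl}(B(s))}\Big\}_{l\ne k},\qquad
\Big\{\frac1{(q_{kl}q_{km})(xB(s)+yB(t))}\Big\}_{l\le m;\ l,m\ne k}
\]
is a linearly independent family of well-defined rational functions.
\end{itemize}

\begin{lemma}\label{lem:generic}
The set of $\theta$ for which $\omega(\theta)$ is regular is open and has full Lebesgue measure. More precisely, there is a proper algebraic set of values of $(\nu,\Phi)$ outside which $\omega$ is regular for every $\alpha$ satisfying (G3)(b), and for every $\alpha$ if the blocks have dimension at least $K-1$.
\end{lemma}

\subsection{Identifiability}

Our analysis rests on the moment generating function
\[
\cM(u)=\E e^{u^\top X_i}=\E\exp\Big\{\sum_kZ_{ik}\mu_k(u)+\frac12\sum_{k,l}Z_{ik}Z_{il}g_{kl}(u)\Big\},
\]
which is entire. Let $L_{kl}=q_{kl}+d_{kl}$ and $e_{lm}=\alpha_l(\alpha_m+\delta_{lm})$, where $\delta_{lm}$ is the Kronecker delta.

\begin{lemma}\label{lem:expansion}
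Fix $u\in\R^P$ and let $T$ be the set of $j$ maximizing $g_{jj}(u)$. Suppose that $q_{jl}(u)>0$ for all $j\in T$ and $l\ne j$. As $r\to\pm\infty$, with all forms evaluated at $ru$,
\[
\cM(ru)=\sum_{j\in T}\frac{\Gamma(\alpha_+)}{\Gamma(\alpha_j)}\,e^{\mu_j+g_{jj}/2}\prod_{l\ne j}L_{jl}^{-\alpha_l}\,\big\{1+R_j+O(r^{-4})\big\},
\]
where
\[
R_j=\frac12\sum_{l,m\ne j}\frac{e_{lm}h_{jlm}}{L_{jl}L_{jm}}-(\alpha_j-1)\sum_{l\ne j}\frac{\alpha_l}{L_{jl}}=O(r^{-2}).
\]
If $T$ is a singleton, the hypothesis on $q_{jl}$ is automatic, and the derivative of the remainder with respect to $(\alpha,\nu,C)$ is also $O(r^{-4})$.
\end{lemma}

Below, a \emph{competitor} is any model of the form \eqref{eq:model} with $\tilde K\le K$ features and any value of $M$. It need not be regular, and its quantities carry a tilde. A dot denotes the derivative in a direction $\dot\omega$.

\begin{lemma}\label{lem:block}
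Let $\omega$ be in general position on $E$. (1) If a competitor has $\tilde\cM=\cM$ on $E$, then $\tilde K=K$ and, after relabeling, $\tilde\alpha=\alpha$, and $\tilde\mu_k=\mu_k$ and $\tilde g_{kl}=g_{kl}$ on $E$. (2) If $\dot\cM=0$ on $E$, then $\dot\alpha=0$, and all $\dot\mu_k$ and $\dot g_{kl}$ vanish on $E$.
\end{lemma}

Lemma \ref{lem:block} concerns the latent coefficients $X_i$. The next lemma transfers it to the observations.

\begin{lemma}\label{lem:ident}
Let Assumptions \ref{as:truth} and \ref{as:design} hold and let $\omega_0$ be regular. (1) A competitor with $P_{\tilde\omega}=P_{\omega_0}$ has $K$ features, and $\tilde\omega$ is a relabeling of $\omega_0$. (2) The family $P_\omega$ extends to a Euclidean neighborhood of $\omega_0$ and is differentiable in quadratic mean at $\omega_0$, with nonsingular Fisher information $\mathcal I_0$.
\end{lemma}

Thus, at a regular parameter, integrating out the allocations removes the rescaling problem and leaves only label switching.

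\subsection{Posterior Contraction}

Identifiability alone does not give consistency, since the parameter space is not compact. For example, $\alpha_+$ can diverge while the features move apart at a matching speed. The next lemma shows that no such sequence imitates a regular parameter. Let $\bar\omega$ denote the relabeling of $\omega$ nearest to $\omega_0$, with ties broken by a fixed rule.

\begin{lemma}\label{lem:limits}
Let Assumptions \ref{as:truth} and \ref{as:design} hold, let $\omega_n=\omega(\theta_n)$, and suppose that $P_{\omega_n}\to P_{\omega_0}$ weakly. Then the convergence holds in total variation. If $\omega_0$ is regular, then also $\bar\omega_n\to\omega_0$.
\end{lemma}

We can now state the main result. Let $\Pi_N$ be the posterior given $(\bt_i,Y_i)_{i\le N}$, and let $\ell_0$ be the score at $\omega_0$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:prior}--\ref{as:design} hold, and let $\epsilon>0$.
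\begin{itemize}
\item[(1)] For every $\theta_0$, $\Pi_N(\|P_\omega-P_{\omega_0}\|_{TV}>\epsilon)\to0$ almost surely.
\item[(2)] If $\omega_0$ is regular, then $\Pi_N(\|\bar\omega-\omega_0\|>\epsilon)\to0$ almost surely, and for every $A_N\to\infty$,
\[
\Pi_N\big(\|\bar\omega-\omega_0\|>A_N/\sqrt N\big)\to0\quad\text{in probability.}
\]
\item[(3)] If $\omega_0$ is regular and is not a critical value of the map $\theta\mapsto\omega(\theta)$, then
\[
\Big\|\Pi_N\big(\sqrt N(\bar\omega-\omega_0)\in\cdot\,\big)-\mathcal N\Big(\frac1{\sqrt N}\sum_{i=1}^N\mathcal I_0^{-1}\ell_0(\bt_i,Y_i),\ \mathcal I_0^{-1}\Big)\Big\|_{TV}\to0
\]
in probability. When $M\ge KP$, these hypotheses hold for almost every $\theta_0$.
\end{itemize}
\end{theorem}

Part (2) has no logarithmic loss. It covers the truncated models with small $M$ that are fitted in practice, as well as regular parameters with singular $\Sigma$. Since $B$ is bounded, the same rate holds in supremum norm for the mean, covariance and symmetrized cross-covariance functions. We also obtain statements about the allocations and about the number of features, which \citet{marco} selected by information criteria and the elbow method.

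\begin{corollary}\label{cor}
Let Assumptions \ref{as:prior}--\ref{as:design} hold. (1) If $\omega_0$ is regular, then for each fixed $i$ the posterior of $Z_i$, relabeled together with $\omega$, converges almost surely in total variation to the conditional law of $Z_i$ given $(\bt_i,Y_i)$ under $\omega_0$. (2) Give $K$ a prior with full support on $\{2,3,\dots\}$, with Assumption \ref{as:prior} holding for each $K$. For every true value $K_0$ and almost every $\theta_0$, $\Pi_N(K=K_0)\to1$ almost surely.
\end{corollary}

\section{Examples}\label{sec:examples}

\subsection{Two Features on a Common Grid}

The EEG study of \citet{marco} uses $K=2$, $P=8$ and $M=3$. For $K=2$ under (D1), regularity means exactly that
\[
\nu_1\ne\nu_2,\qquad C_{11}\ne C_{22},\qquad \operatorname{rank}(C_{kk}-C_{12})\ge3\quad(k=1,2).
\]
Under these conditions, Theorem \ref{thm:main}(2) holds for every $\alpha$.

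\subsection{Limits to Recovery}

\emph{One point per curve is not enough.} B-splines sum to one. Add the same independent $\mathcal N(0,\tau^2)$ constant to every feature, and replace $\sigma^2$ by $\sigma^2-\tau^2>0$. The law of each single observation is unchanged. Hence no parameter of the saturated model is identified when $n_i=1$.

\emph{Cross-covariances must be symmetrized.} If $\Sigma$ is positive definite, we may add a small antisymmetric matrix to $\Sigma_{12}$ and its transpose to $\Sigma_{21}$. This leaves every $C_{kl}$ unchanged, so it cannot be detected even with known allocations.

\emph{Some parameters must be excluded.} Let $\alpha=(1,1)$, and let $\zeta$ and $\eta$ be independent, centered, nondegenerate Gaussian vectors. The features $(\zeta+\eta,\zeta-\eta)$ give $X_i=\zeta+(2Z_{i1}-1)\eta$, and the features $(\zeta+\eta,\zeta)$ give $X_i=\zeta+Z_{i1}\eta$. These laws coincide, because $|2Z_{i1}-1|$ is uniform and $\eta$ is symmetric.

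\emph{The rate is optimal.} By \eqref{eq:local} below, parameters at distance $cN^{-1/2}$ have laws at Hellinger distance $O(cN^{-1/2})$. For small $c$, no test based on $N$ curves separates them.

\section{Discussion}\label{sec:discussion}

This manuscript shows that the functional mixed membership model can be learned without knowing any allocation, and from very sparse curves. The Dirichlet layer of the model is used here as a sampling assumption, whereas \citet{marco} condition on fixed allocations and designs. The rescaling problem shows that some assumption on unknown allocations is unavoidable.

Our regularity conditions are sufficient, and we do not claim that they are necessary. In particular, exactly independent features violate (G2) when $K\ge3$, and for them we prove only part (1) of Theorem \ref{thm:main}. We also keep $P$ fixed. Finally, a nonsingular information matrix may be badly conditioned. The calculations of \citet{dharmawan} show that very large samples can be needed in the scalar model, and it would be useful to know how the smallest eigenvalue of $\mathcal I_0$ depends on $\alpha_+$, $P$ and the design.

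\appendix
\section{Proofs}\label{app}

Unsubscripted $c$ and $c'$ denote positive constants that may change from line to line.

\subsection{Proof of Lemma \ref{lem:improper}}

Write $\nu_1=\nu_1^\circ+x\mathbf 1$ with $\nu_1^\circ\perp\mathbf 1$. The prior is the product of Lebesgue measure in $x$ and a measure on the other parameters. Restrict the latter to a compact set of positive measure on which $\alpha_1\le1/N$. For $x\ge2$, the event $Z_{i1}\le1/x$ has probability at least $cx^{-\alpha_1}$. On this event, the normal density of $Y_i$ given $Z_i$ is bounded below uniformly in $x$. Thus the likelihood is at least $cx^{-N\alpha_1}\ge c/x$, which is not integrable. \qed

\subsection{Proof of Lemma \ref{lem:generic}}

All the conditions are open, and (G3)(b) removes only countably many hyperplanes. Fix a three-dimensional coordinate subspace in each block, and require (G2) there. Then each of (G1), (G2), (G3)(a), (G4) and (G5) fails on an algebraic set of $(\nu,\Phi)$. For (G2) this set is given by minors, discriminants and resultants, and for (G5) by minors after clearing denominators. A finite union of proper algebraic sets is proper. It therefore suffices to satisfy each requirement separately, for one $k$ at a time.

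The requirements on $\nu$ are clearly satisfiable, with (G3)(a) needing block dimension at least $K-1$. The requirements that the $g_{jj}$ be distinct are met by taking $\Phi_j=j\Phi_1$ for a suitable $\Phi_1$.

For the conics in (G2), let the three relevant rows of $\Phi_k$ be $\Psi_k=[I_3\ \ 0]$, and those of $\Phi_l$ be $\Psi_l=[I_3-Q_l\ \ 0]$ with $Q_l$ symmetric. Then $q_{kl}(u)=u^\top Q_lu$ is an arbitrary conic, and generic conics satisfy (G2).

For the two families in (G5), choose $A\in\R^{P\times3}$ with $A^\top B(s)=(1,s,s^2)^\top$, and let $\Phi_j=A\Psi_j$. The $q_{kl}(B(s))$ are then arbitrary quartics. For generic $Q_l$ they are nonconstant and pairwise coprime, so their reciprocals are linearly independent. Moreover $q_{kl}(xB(s)+yB(t))=w^\top Q_lw$, where $w=x(1,s,s^2)^\top+y(1,t,t^2)^\top$ covers an open subset of $\R^3$. Independence of the second family follows from Lemma \ref{lem:poles}(1) below, with constant numerators. \qed

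\subsection{Proof of Lemma \ref{lem:expansion}}

Let $g_*=\max_jg_{jj}(u)$. By the Cauchy--Schwarz inequality and the hypothesis, $g_{jl}(u)\le g_*$, with equality only when $j=l\in T$. Thus $\sum z_jz_lg_{jl}(u)$ attains its maximum over the simplex only at the vertices in $T$. The region away from these vertices contributes $O(e^{r^2(g_*-c)/2})$ to $\cM(ru)$.

Near $j\in T$, use the coordinates $y_l=z_l$, $l\ne j$, with $s=\sum y_l\le\delta$. With forms evaluated at $ru$, the contribution is
\[
\frac{\Gamma(\alpha_+)}{\prod_l\Gamma(\alpha_l)}e^{\mu_j+g_{jj}/2}\int_{y\ge0,\,s\le\delta}e^{F(y)}\prod_{l\ne j}y_l^{\alpha_l-1}e^{-L_{jl}y_l}\,dy,
\]
where $F=\frac12\sum h_{jlm}y_ly_m+(\alpha_j-1)\log(1-s)$. Let $F_1=\frac12\sum h_{jlm}y_ly_m-(\alpha_j-1)s$. For large $|r|$ we have $L_{jl}\ge cr^2$. If $\delta$ is small, we also have $|F|\le c'(s+r^2s^2)\le cr^2s/2$. Therefore
\[
|e^F-1-F_1|\le c'(s^2+r^4s^4)e^{cr^2s/2}.
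\]
After the substitution $y\mapsto y/r^2$, this error is seen to contribute $O(r^{-4})\prod L_{jl}^{-\alpha_l}$ to the integral. The integral of $1+F_1$ extends to the whole orthant with exponentially small error, and $\int_0^\infty y^{\beta-1}e^{-Ly}dy=\Gamma(\beta)L^{-\beta}$ gives the expansion.

If $T=\{j\}$, then $q_{jl}(u)>0$ by \eqref{eq:qpos}. The inequalities that localize the integral are strict, so they persist for real parts when $(\alpha,\nu,C)$ ranges over a small complex neighborhood. There $\operatorname{Re}L_{jl}\asymp|L_{jl}|\asymp r^2$ and $|L_{jl}^{\alpha_l}|\asymp|r|^{2\operatorname{Re}\alpha_l}$, and the estimates above hold uniformly. The remainder is holomorphic in the parameters, so Cauchy's estimate bounds its derivative. \qed

\subsection{Proof of Lemma \ref{lem:block}}

Throughout this subsection all forms are restricted to $E$. Once an index $k$ is fixed, we drop it from $d_{kl},q_{kl},L_{kl},h_{klm}$, let $l,m$ run over the indices other than $k$, and put $a=\sum_l\alpha_l$. By (G2), the $q_l$ are irreducible over $\mathbb C$ and pairwise nonproportional. Clearing denominators shows that, for polynomials $n_l$,
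\begin{equation}\label{eq:pf}
\sum_l n_l/q_l\text{ is a polynomial only if }q_l\text{ divides }n_l\text{ for each }l.
\end{equation}
We start with two auxiliary results.

\begin{lemma}\label{lem:poles}
(1) Let the $q_l$ be conics as in (G2), and let $n_{lm}=n_{ml}$ be ternary forms of a common degree at most one. If $\sum_{l,m}n_{lm}/(q_lq_m)=0$, then all $n_{lm}=0$.

(2) Let (G2) hold on $E$, let $f_{lm}=f_{ml}$ be quadratic forms on $E$, and let $\lambda_l\in\R$. Suppose that
\[
\frac12\sum_{l,m}\frac{f_{lm}}{L_lL_m}-\sum_l\frac{\lambda_l}{L_l},
\]
evaluated at $ru$, is $o(r^{-3})$ for all $u$ in a nonempty open set. Then all $f_{lm}$ and $\lambda_l$ vanish.
\end{lemma}

\begin{proof}
Suppose that $\sum n_{lm}/(q_lq_m)=0$ for symmetric ternary forms of any common degree. Multiplying by $q_l^2$ and restricting to $q_l=0$ shows that $q_l$ divides $n_{ll}$. Next multiply by $q_lq_m$, $l\ne m$, and evaluate at the four points where $q_l=q_m=0$. No other conic passes through them, so $n_{lm}$ vanishes there. These points lie on a nonsingular conic, so no three are collinear. This proves (1). In degree two it shows that $n_{lm}\in\operatorname{span}(q_l,q_m)$, because four such points impose independent conditions on conics.

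For (2), the coefficients of $r^{-2}$ and $r^{-3}$ give the rational identities
\begin{equation}\label{eq:two}
\sum_{l,m}\frac{f_{lm}}{q_lq_m}=2\sum_l\frac{\lambda_l}{q_l},\qquad
\sum_{l,m}\frac{f_{lm}d_l}{q_l^2q_m}=\sum_l\frac{\lambda_ld_l}{q_l^2}.
\end{equation}
The subspaces satisfying (G2) form an open subset of the Grassmannian, so their union has interior in $E$. We may therefore restrict to one of them. Applying the first paragraph to $n_{lm}=f_{lm}-2\delta_{lm}\lambda_lq_l$ gives constants $x_{lm}$ such that
\[
f_{lm}=x_{lm}q_m+x_{ml}q_l\quad\text{for all }l,m.
\]
The first identity in \eqref{eq:two} and \eqref{eq:pf} now give $\lambda_l=\sum_mx_{lm}$. The second identity then reduces to $\sum_{l,m}x_{ml}d_l/(q_lq_m)=0$. By part (1), $x_{ml}d_l+x_{lm}d_m=0$ for all $l,m$. The $d_l$ are nonzero and pairwise nonproportional, so every $x_{lm}$ is zero.
\end{proof}

The next proof uses a multivariate version of the classical endpoint asymptotics for Fourier integrals \citep{erdelyi}.

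\begin{lemma}\label{lem:hull}
If (G2) holds and $\tilde\cM=\cM$ on $E$, then $\operatorname{conv}\{\mu_j\}\subset\operatorname{conv}\{\tilde\mu_j\}$.
\end{lemma}

\begin{proof}
Take $u$ at which the $\mu_j$ are distinct and all $q_{jl}$, $j\ne l$, are nonzero. Such $u$ are dense. Evaluate all forms at $u$, let $k$ maximize $\mu_k$, and put $\zeta=e^{\ii\pi/4}$. Since $\zeta^2=\ii$, for $r>0$ we have
\begin{equation}\label{eq:upper}
|\tilde\cM(\zeta ru)|\le\exp\big(r\max_j\tilde\mu_j/\sqrt2\big).
\end{equation}
In the integral for $\cM(\zeta ru)$, insert a smooth cutoff $\kappa(y)$ with small support, equal to one near vertex $k$. The error is $O(e^{r(\mu_k-c)/\sqrt2})$. Fix $0<\epsilon<\min_ld_l/\sqrt2$ and substitute $y=x/r$. The remaining term has modulus $cr^{-a}e^{r\mu_k/\sqrt2}|J_r|$, where
\begin{align*}
J_r&=\int_{x\ge0}G_r(x)\prod_lx_l^{\alpha_l-1}e^{-(\epsilon+\ii rq_l)x_l}\,dx,\\
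G_r(x)&=\kappa(x/r)\Big(1-\sum_l\frac{x_l}r\Big)^{\alpha_k-1}\exp\Big\{\sum_l(\epsilon-\zeta d_l)x_l+\frac{\ii}2\sum_{l,m}h_{lm}x_lx_m\Big\}.
\end{align*}
Multiply $G_r$ by $\prod_l\kappa_0(x_l)$, where $\kappa_0$ is smooth, equal to one on $[0,\infty)$ and zero on $(-\infty,-1]$. This does not change $J_r$. The resulting functions, for $r\ge1$, are bounded in the Schwartz space and satisfy $G_r(0)=1$. Writing $G_r(x)=\int\hat G_r(\xi)e^{\ii\xi^\top x}d\xi$, we obtain
\[
J_r=\int\hat G_r(\xi)\prod_l\Gamma(\alpha_l)(\epsilon+\ii rq_l-\ii\xi_l)^{-\alpha_l}\,d\xi.
\]
The product is bounded, so the region $\|\xi\|>\sqrt r$ contributes less than any power of $1/r$. On the rest, the product is uniformly $(1+o(1))\prod\Gamma(\alpha_l)(\ii rq_l)^{-\alpha_l}$. Since $\int\hat G_r=1$ and $\int|\hat G_r|$ is bounded, we get $|\cM(\zeta ru)|\sim cr^{-2a}e^{r\mu_k/\sqrt2}$. Comparison with \eqref{eq:upper} gives $\max_j\mu_j(u)\le\max_j\tilde\mu_j(u)$. By continuity this holds for all $u\in E$, which is the claim.
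\end{proof}

\paragraph{Part (1).}
Merge any features of the competitor that agree almost surely on $E$, adding their Dirichlet parameters. This does not change $\tilde\cM$ on $E$. We will find that $K$ features remain, so that in fact nothing was merged.

\emph{Step 1: the dominant vertices.} Choose a nonempty open set $U\subset E$ on which each nonzero form among $g_{ii}-g_{jj}$, $\tilde g_{ii}-\tilde g_{jj}$ and $\tilde h_{jii}$ has a constant strict sign. By (G1), a single index $k$ maximizes $g_{kk}$ on $U$. Let $T$ be the set of indices maximizing $\tilde g_{jj}$ there. Every model satisfies
\[
\log\cM(ru)=\max_j\{r\mu_j(u)+r^2g_{jj}(u)/2\}+O(\log|r|).
\]
The upper bound follows from convexity of the exponent in $z$, and the lower bound from integrating over an $r^{-2}$-neighborhood of a vertex. Letting $r\to+\infty$ and $r\to-\infty$ shows that $\tilde g_{jj}=g_{kk}$ and $\tilde\mu_j=\mu_k$ for every $j\in T$. For distinct $i,j\in T$, the form $\tilde h_{jii}$ is then nonzero, since otherwise the two features would have been merged. By \eqref{eq:qpos}, $\tilde q_{ji}>0$ on $U$ for all $j\in T$ and $i\ne j$. Thus Lemma \ref{lem:expansion} applies to both models.

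Let $T^*$ be the set of $j\in T$ with the largest $\tilde\alpha_j$. Define
\[
W=\frac{\Gamma(\alpha_+)}{\Gamma(\alpha_k)}\prod_lq_l^{-\alpha_l},\qquad
\tilde W_j=\frac{\Gamma(\tilde\alpha_+)}{\Gamma(\tilde\alpha_j)}\prod_{i\ne j}\tilde q_{ji}^{-\tilde\alpha_i},\qquad w_j=\tilde W_j/W>0.
\]
After division by $e^{r\mu_k+r^2g_{kk}/2}$, the expansion of $\cM(ru)$ is
\[
|r|^{-2a}\,W\Big\{1-\frac1r\sum_l\frac{\alpha_ld_l}{q_l}+O(r^{-2})\Big\},
\]
and each $j\in T$ contributes a term of the same form to $\tilde\cM(ru)$. The leading terms give $\tilde\alpha_+-\tilde\alpha_j=a$ for $j\in T^*$, and the first identity below. The leading terms of the parts that are odd in $r$ give the second:
\begin{equation}\label{eq:lead}
\sum_{j\in T^*}w_j=1,\qquad
\sum_{j\in T^*}w_j\sum_{i\ne j}\frac{\tilde\alpha_i\tilde d_{ji}}{\tilde q_{ji}}=\sum_l\frac{\alpha_ld_l}{q_l}\qquad\text{on }U.
\end{equation}

\emph{Step 2: the $w_j$, $j\in T^*$, are constant.} Let $\beta_{jl}$ be the sum of the $\tilde\alpha_i$ over those $i\ne j$ for which $\tilde q_{ji}$ is proportional to $q_l$.

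Under (G3)(a), Lemma \ref{lem:hull} forces the competitor to have $K$ affinely independent means. Hence $T$ is a singleton and $w_j=1$.

Under (G3)(b), fix $l$ and $u\in U$. Continue the first identity in \eqref{eq:lead} along a complex loop based at $u$ that avoids the zeros of all the quadratic forms involved. Choose the loop to go once around $q_l=0$ at a generic point and to return along the same path. This multiplies $w_j(u)$ by $e^{2\pi\ii(\alpha_l-\beta_{jl})}$. A convex combination of unit complex numbers with positive weights equals one only if all of them equal one. Hence $\beta_{jl}\equiv\alpha_l\pmod1$, and in particular $\beta_{jl}\ne0$. There are $K-1$ values of $l$ and at most $K-1$ indices $i\ne j$. So each $q_l$ is proportional to exactly one $\tilde q_{ji}$, and this accounts for all $i\ne j$. The multiset $\{\tilde\alpha_i:i\ne j\}$ is the same for every $j\in T^*$. By (G3)(b), it has exactly one member congruent to $\alpha_l$. Thus $\beta_{jl}$ does not depend on $j\in T^*$. The $\tilde W_j$ are therefore mutually proportional, and the $w_j$ are constant.

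\emph{Step 3: $T$ is a singleton.} Let $j\in T^*$. Since $w_j$ is constant, its logarithmic derivative has no pole along $q_l=0$, and so $\beta_{jl}=\alpha_l$. Counting as above gives $\tilde K=K$, a bijection $\tau_j$ from $\{l\ne k\}$ to $\{i\ne j\}$, and constants $c_{jl}>0$ such that
\[
\tilde\alpha_{\tau_j(l)}=\alpha_l,\qquad \tilde q_{j,\tau_j(l)}=c_{jl}q_l.
\]
The second identity in \eqref{eq:lead} and \eqref{eq:pf} then give
\begin{equation}\label{eq:d}
d_l=\sum_{j\in T^*}\frac{w_j}{c_{jl}}\,\tilde d_{j,\tau_j(l)}.
\end{equation}
Suppose that $|T|\ge2$, so that we are in case (G3)(b) and the $\alpha_l$ are distinct. Let $\beta$ be the second largest of the $\tilde\alpha_i$, $i\in T$, counted with multiplicity. For each $j\in T^*$, some $i\in T\setminus\{j\}$ has $\tilde\alpha_i=\beta$. This $i$ equals $\tau_j(l)$, where $l$ is the unique index with $\alpha_l=\beta$. All features in $T$ have the same mean, so \eqref{eq:d} gives $d_l=0$. This contradicts (G2).

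\emph{Step 4: the remaining parameters.} Relabel so that $T=\{k\}$ and $\tau_k$ is the identity. We now have $\tilde\alpha_l=\alpha_l$ and $\tilde L_l=c_lL_l$ with $c_l>0$, and $w_k=1$ reads
\begin{equation}\label{eq:const}
\frac{\Gamma(a+\tilde\alpha_k)}{\Gamma(\tilde\alpha_k)}\prod_lc_l^{-\alpha_l}=\frac{\Gamma(a+\alpha_k)}{\Gamma(\alpha_k)}.
\end{equation}
The prefactors in Lemma \ref{lem:expansion} agree exactly, so $\tilde R_k-R_k=O(r^{-4})$. By Lemma \ref{lem:poles}(2),
\begin{equation}\label{eq:scale}
\tilde h_{lm}=c_lc_mh_{lm},\qquad \tilde\alpha_k-1=c_l(\alpha_k-1).
\end{equation}

Suppose first that $\alpha_k\ne1$. Then $\tilde\alpha_k$ and $\alpha_k$ lie on the same side of one, and \eqref{eq:const} becomes $\Lambda(\tilde\alpha_k)=\Lambda(\alpha_k)$, where
\[
\Lambda(x)=\log\Gamma(a+x)-\log\Gamma(x)-a\log|x-1|.
\]
With $\psi$ the digamma function, $\Lambda'(x)=\psi(a+x)-\psi(x)-a/(x-1)$. This is positive on $(0,1)$. It is negative on $(1,\infty)$, because
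\[
\psi(a+x)-\psi(x)\le a\psi'(x)=a\sum_{n\ge0}(x+n)^{-2}<\frac a{x-1}.
\]
Hence $\tilde\alpha_k=\alpha_k$ and all $c_l=1$.

If $\alpha_k=1$, then $\tilde\alpha_k=1$ by \eqref{eq:scale}, and (G3)(a) holds. Comparing the expectations $\E u^\top X_i=\mu_k-\sum_l\alpha_ld_l/\alpha_+$ gives $\sum_l\alpha_l(c_l-1)d_l=0$. The $d_l$ are linearly independent, so again all $c_l=1$.

Thus the two models have the same $\alpha$, $\mu_k$, $g_{kk}$, $d_l$, $q_l$ and $h_{lm}$. These determine all the forms, since $\mu_l=\mu_k-d_l$, $g_{kl}=g_{kk}-q_l$ and $g_{lm}=g_{kk}-q_l-q_m+h_{lm}$.

\paragraph{Part (2).}
Choose an open set on which a single $k$ maximizes $g_{kk}$, and let $v=\log\{\Gamma(\alpha_+)/\Gamma(\alpha_k)\}$. Differentiating the logarithm of the expansion gives, at $ru$,
\[
0=\tfrac12\dot g_{kk}+\dot\mu_k+\dot v-\sum_l\dot\alpha_l\log L_l-\sum_l\alpha_l\frac{\dot L_l}{L_l}+\dot R_k+O(r^{-4}).
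\]
The orders $r^2$, $r$ and $\log r$ give $\dot g_{kk}=0$, $\dot\mu_k=0$ and $\sum_l\dot\alpha_l=0$. The constant order gives
\[
\dot v=\sum_l\dot\alpha_l\log q_l+\sum_l\alpha_l\dot q_l/q_l.
\]
Continuation around $q_l=0$ adds $2\pi\ii\dot\alpha_l$ to the right side, so $\dot\alpha_l=0$. By \eqref{eq:pf}, $\dot q_l=s_lq_l$ for constants $s_l$, and $\dot v=\sum\alpha_ls_l$. The order $r^{-1}$ gives $\sum\alpha_l(\dot d_l-s_ld_l)/q_l=0$, so $\dot L_l=s_lL_l$. It follows that $\dot R_k=O(r^{-4})$, and Lemma \ref{lem:poles}(2) yields
\[
\dot h_{lm}=(s_l+s_m)h_{lm},\qquad\dot\alpha_k=(\alpha_k-1)s_l.
\]
If $\alpha_k\ne1$, then $\dot v=\sum\alpha_ls_l$ becomes $\Lambda'(\alpha_k)\dot\alpha_k=0$. If $\alpha_k=1$, then $\dot\alpha_k=0$, and differentiating the expectation gives $\sum\alpha_ls_ld_l=0$. In both cases $\dot\alpha_k$ and all $s_l$ vanish, which proves the claim. \qed

\subsection{Proof of Lemma \ref{lem:ident}}

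The first two steps do not use regularity.

\emph{Step 1: smoothness.} Given $\bt_i$, the density of $(Z_i,Y_i)$ is a Dirichlet density times a normal density. The normal mean and covariance are linear in $\omega$, with coefficients bounded uniformly in $(\bt_i,Z_i)$. The covariance is at least $\sigma_0^2I/2$ on a Euclidean neighborhood of $\omega_0$, so the formula defines a probability law on that whole neighborhood. This family is differentiable in quadratic mean. That property is preserved when $Z_i$ is discarded, and the new score is the conditional expectation of the old one \citep[Proposition A.5.5]{bickel}.

For Dirichlet and normal laws with nearby parameters, the squared Hellinger distance $d_H^2$ and the chi-square divergence are smooth, nonnegative, and zero on the diagonal. Both decrease under marginalization. Writing $p_\omega$ for the density of $P_\omega$, we therefore have, near $\omega_0$,
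\begin{equation}\label{eq:local}
d_H(P_\omega,P_{\omega'})\le c\|\omega-\omega'\|,\qquad \int\frac{(p_{\omega_0}-p_\omega)^2}{p_\omega}\le c\|\omega-\omega_0\|^2.
\end{equation}

\emph{Step 2: what the design reveals.} Let $\cO$ be $\R^P$ under (D1). Under (D2) and (D3), let it be the set of linear combinations of two and of three values of $B$, respectively. Let $\tilde X$ be \emph{any} random vector in $\R^P$, independent of $(\bt,\varepsilon)$, and let $\tilde\sigma\ge0$. Suppose that $(\bt,S(\bt)^\top\tilde X+\tilde\sigma\varepsilon)$ has law $P_{\omega_0}$. We claim that
\begin{equation}\label{eq:observed}
\tilde\cM\text{ is entire},\qquad\tilde\sigma=\sigma_0,\qquad\tilde\cM=\cM\text{ on }\cO\text{ and on every block},
\end{equation}
where $\tilde\cM$ is the moment generating function of $\tilde X$ and $\cM$ is taken at $\omega_0$.

For almost every $\bt$ and all $w$,
\begin{equation}\label{eq:condmgf}
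\tilde\cM(S(\bt)w)\,e^{\tilde\sigma^2\|w\|^2/2}=\cM(S(\bt)w)\,e^{\sigma_0^2\|w\|^2/2}.
\end{equation}
The columns of these matrices span $\R^P$. By H\"older's inequality $\tilde\cM$ is finite everywhere, and hence entire. Under (D2) or (D3), continuity extends \eqref{eq:condmgf} to every pair or triple of points, including repeated points. Under each design we can therefore take $w\ne0$ with $S(\bt)w=0$. This gives $\tilde\sigma=\sigma_0$, and then $\tilde\cM=\cM$ on $\cO$.

Under (D1) and (D3), $\cO$ contains the blocks. Under (D2), take distinct $s,t$ inside $I_p$ and $xy\ne0$. The differential of $(x,y,s,t)\mapsto xB(s)+yB(t)$ has range spanned by $B$ and its derivative at $s$ and $t$. Since $\rho\le3$, Hermite interpolation shows that this is the whole block. So $\cO$ contains an open subset of the block, and analyticity proves \eqref{eq:observed}.

Next suppose that $\dot\omega^\top\mathcal I_0\dot\omega=0$, so that $\dot\omega^\top\ell_0=0$ almost surely. Multiplying by $e^{w^\top Y}$ and taking the expectation given $\bt$ yields
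\[
\dot\cM(S(\bt)w)+\tfrac12\dot{(\sigma^2)}\|w\|^2\cM(S(\bt)w)=0.
\]
The same argument shows that $\dot{(\sigma^2)}=0$, and that $\dot\cM=0$ on $\cO$ and on every block.

\emph{Step 3: joining the blocks.} Apply Lemma \ref{lem:block} on each block. By (G4), two blocks that share a coordinate use the same relabeling, and hence all blocks do. Under (D1) and (D3), every pair of coordinates lies in a block, so $\tilde\omega=\omega_0$ after relabeling and $\dot\omega=0$. Under (D2), it remains to treat the entries $(C_{jl})_{pp'}$ with $p'-p>\rho$.

\emph{Step 4: distant coordinates under (D2).} We use induction on $p'-p$. Let $\Delta_{jl}=(\tilde C_{jl}-C_{jl})_{pp'}$, and take $u=xB(s)+yB(t)$ with $s$ inside $I_p$ and $t$ inside $I_{p'-\rho}$. The vector $u$ is supported on $\{p,\dots,p'\}$, so the induction hypothesis gives
\[
\tilde g_{jl}(u)-g_{jl}(u)=\eta\Delta_{jl},\qquad\eta=2xy\,b_p(s)b_{p'}(t),\qquad b_p(s)b_{p'}(t)>0.
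\]
By (G5), there is an $s_0$ at which a single $k$ maximizes $g_{kk}(B(s_0))$. For $(x,y,s)$ near $(1,0,s_0)$, Lemma \ref{lem:expansion} applies to both models with $T=\{k\}$. Also $ru\in\cO$, so the two expansions agree.

The order $r^2$ gives $\Delta_{kk}=0$. The constant order then gives
\[
\sum_{l\ne k}\alpha_l\log\{1-\eta\Delta_{kl}/q_{kl}(u)\}=0.
\]
Differentiating in $y$ at zero yields $\sum_{l\ne k}\alpha_l\Delta_{kl}/q_{kl}(B(s))=0$, so all $\Delta_{kl}=0$ by (G5). Now $\tilde L_{kl}=L_{kl}$, and the order $r^{-2}$ gives
\[
\sum_{l,m\ne k}\frac{e_{lm}\Delta_{lm}}{q_{kl}(u)q_{km}(u)}=0
\]
on an open set of $(x,y,s,t)$. By (G5), all $\Delta_{lm}=0$.

For the Fisher information, let $\Delta_{jl}=(\dot C_{jl})_{pp'}$ instead. The differentiated expansion gives $\Delta_{kk}=0$, then $\sum_{l\ne k}\alpha_l\Delta_{kl}/q_{kl}(u)=0$, in which we let $y\to0$, and finally the last display. Hence $\Delta=0$ here as well. \qed

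\subsection{Proof of Lemma \ref{lem:limits}}

It suffices to prove both claims along a further subsequence of any subsequence, so we pass to subsequences freely. Let $A_{nk}=[\nu_{nk}\ \ \Phi_{nk}]$ and $\bar\chi=(1,\chi^\top)^\top$. Under $\theta_n$ the latent coefficient vector is $H_n\bar\chi$, where $H_n=\sum_kZ_{nk}A_{nk}$ and $Z_n\sim\mathrm{Dir}(\alpha_n)$.

\emph{Step 1: tightness.} An observation lies in $[-R,R]$ with probability at most $R/\sigma_n$. Hence $\sigma_n$ is bounded and $S(\bt)^\top H_n\bar\chi$ is tight. The function $H\mapsto\E\min(1,\|S(\bt)^\top H\bar\chi\|)$ is continuous and positive on the unit sphere. Therefore
\[
\Pr(\|S(\bt)^\top H_n\bar\chi\|>cR)\ge c\Pr(\|H_n\|>R),
\]
and $H_n$ is tight. We may assume that $H_n\to H$ in law and $\sigma_n\to\tilde\sigma$. Then \eqref{eq:observed} applies to $\tilde X=H\bar\chi$, with $H$ independent of $\bar\chi$. In particular $\tilde\sigma=\sigma_0>0$. The densities of $P_{\omega_n}$ thus converge pointwise, and Scheff\'e's lemma gives convergence in total variation.

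\emph{Step 2: the possible limits.} Assume that $\alpha_{nk}\to\alpha_k^*\in[0,\infty]$ for each $k$. We show that $H$ has one of the following forms.
\begin{itemize}
\item[(a)] It is a Dirichlet combination of $\tilde K\le K$ fixed matrices. If $\tilde K=K$, then $(\alpha_n,A_n)$ converges to its parameters.
\item[(b)] It has finite support.
\item[(c)] It equals $A_0+\sum_k\xi_kA_k$ in law, where the $\xi_k$ are independent and each is a standardized normal or gamma variable.
\end{itemize}
Write $Z_{nk}=\gamma_{nk}/G_n$, with independent $\gamma_{nk}\sim\mathrm{Gamma}(\alpha_{nk},1)$ and $G_n=\sum_k\gamma_{nk}$. If $\alpha_{nk}\le1$, the density of $\log\gamma_{nk}$ is at most $1/\Gamma(\alpha_{nk})$. Thus, if $\alpha_k^*=0$ and $V_n\ge0$ is independent of $\gamma_{nk}$,
\begin{equation}\label{eq:spread}
\Pr(V_n\gamma_{nk}\in[1/R,R])\to0\quad\text{for every }R>1.
\end{equation}

Suppose first that all $\alpha_k^*=0$, and let $J$ index the largest $\gamma_{nk}$. By \eqref{eq:spread}, the ratio of any two of the $\gamma_{nk}$ lies outside $[1/R,R]$ with probability tending to one. The same holds for any two nonzero terms $\gamma_{nk}\|A_{nk}\|$. Hence $Z_{nJ}\to1$ in probability, and $\|H_n\|\ge\frac12\max_kZ_{nk}\|A_{nk}\|$ with probability tending to one. So every $Z_{nk}\|A_{nk}\|$ is tight. For $k\ne J$ this quantity equals $Z_{nJ}\gamma_{nk}\|A_{nk}\|/\gamma_{nJ}$. By \eqref{eq:spread}, applied to each pair of indices, it avoids compact subsets of $(0,\infty)$, and so it tends to zero in probability. Therefore $H_n-A_{nJ}\to0$ in probability, and (b) holds.

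Suppose now that some $\alpha_k^*>0$, and put $D_{nk}=A_{nk}/\alpha_{n+}$. The sum $\sum_k\gamma_{nk}D_{nk}=(G_n/\alpha_{n+})H_n$ is tight. Replacing one $\gamma_{nk}$ by an independent copy $\gamma'_{nk}$ and subtracting shows that $|\gamma_{nk}-\gamma'_{nk}|\,\|D_{nk}\|$ is tight. There are two cases for each $k$.
\begin{itemize}
\item If $\alpha_k^*=0$, then \eqref{eq:spread} gives $|\gamma_{nk}-\gamma'_{nk}|\ge\gamma_{nk}/2$ with probability tending to one. So $\gamma_{nk}\|D_{nk}\|$ is tight, and by \eqref{eq:spread} it tends to zero in probability.
\item If $\alpha_k^*>0$, then $\xi_{nk}=(\gamma_{nk}-\alpha_{nk})/\sqrt{\alpha_{nk}}$ converges in law to a standardized gamma or normal variable. This limit has no atoms, so $\sqrt{\alpha_{nk}}D_{nk}$ is bounded, and we may assume that it converges.
\end{itemize}
If all $\alpha_k^*$ are finite, the $A_{nk}$ with $\alpha_k^*>0$ converge and the other terms of $H_n$ vanish, which gives (a). Otherwise $G_n/\alpha_{n+}\to1$ in probability, and
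\[
H_n=\sum_{k:\,\alpha_k^*>0}\alpha_{nk}D_{nk}+\sum_{k:\,\alpha_k^*>0}\xi_{nk}\sqrt{\alpha_{nk}}D_{nk}+o_P(1).
\]
The first sum is deterministic and, by tightness, bounded. This gives (c).

\emph{Step 3: excluding (b) and (c).} Let $\omega_0$ be regular. By (G1), some $u$ in a block has a single $k$ maximizing $g_{kk}(u)$. By \eqref{eq:observed} and Lemma \ref{lem:expansion},
\begin{equation}\label{eq:tail}
\tilde\cM(ru)\sim c\,r^{-2a}e^{r\mu_k(u)+r^2g_{kk}(u)/2}\quad(r\to\infty),\qquad a>0.
\end{equation}
In case (b), $u^\top\tilde X$ is a finite mixture of normal laws, possibly degenerate. In case (c), write $u^\top A_j=(x_j,v_j^\top)$, so that
\[
\tilde\cM(ru)=\E\exp\Big\{r\Big(x_0+\sum_j\xi_jx_j\Big)+\frac{r^2}2\Big\|v_0+\sum_j\xi_jv_j\Big\|^2\Big\}.
\]
This is finite for every real $r$. Integrating over one $\xi_j$ at a time shows that $v_j=0$ for all $j\ge1$, and then that $x_j=0$ whenever $\xi_j$ is of gamma type. Thus $u^\top\tilde X$ is normal. In both cases $\tilde\cM(ru)\sim c\,e^{rx+r^2y}$ for some $x,y$, which contradicts \eqref{eq:tail}.

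Hence (a) holds, and the limit is a competitor with law $P_{\omega_0}$. By Lemma \ref{lem:ident}(1), it has $K$ features and its parameter is a relabeling of $\omega_0$. Therefore $\bar\omega_n\to\omega_0$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Consistency.} Let $\mathcal K_\epsilon$ be the set of $\omega$ for which the first two moments of $\log(p_{\omega_0}/p_\omega)$ under $P_{\omega_0}$ are at most $\epsilon^2$. Let $\mathcal B_\epsilon$ be the closed Euclidean ball of radius $\epsilon$ about $\omega_0$. From $\log x\le x-1$, $\log^2x\le(x-1)^2/x$ and \eqref{eq:local}, we get $\mathcal B_{c\epsilon}\subset\mathcal K_\epsilon$ for small $\epsilon$. So every Kullback--Leibler neighborhood of $P_{\omega_0}$ has positive prior mass. By the theorem of \citet{schwartz}, every weak neighborhood then has posterior mass tending to one almost surely. The weak topology is metrizable, so Lemma \ref{lem:limits} gives part (1) and the first claim of part (2).

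\emph{Localization.} Let $\omega_0$ be regular. By Lemma \ref{lem:ident}(2) and \eqref{eq:local}, there is a small $\delta>0$ such that
\begin{equation}\label{eq:equiv}
d_H(P_\omega,P_{\omega_0})\asymp\|\omega-\omega_0\|\quad\text{on }\mathcal B_\delta,
\end{equation}
and such that the $K!$ relabelings of $\mathcal B_\delta$ are disjoint. Let $\bar\Pi$ be the prior law of $\bar\omega$, conditioned on $\mathcal B_\delta$. By consistency, using $\bar\Pi$ changes the posterior of $\bar\omega$ by $o(1)$ in total variation. Up to normalization, $\bar\Pi$ is the image under $\theta\mapsto\omega(\theta)$ of a continuous positive density on $\omega^{-1}(\mathcal B_\delta)$, namely the sum of the relabeled prior densities. This preimage is compact, because $\sum_k\operatorname{tr}C_{kk}=\sum_k\|\Phi_k\|_F^2$.

\emph{Rate.} We use the following consequence of resolution of singularities (\citealp[Chapter 7]{agv}; \citealp[Chapter 7]{watanabe}). If a nonnegative real polynomial $f$ has a zero and has compact sublevel sets, then the volume of $\{f\le\epsilon^2\}$ is of exact order $\epsilon^\lambda\log^m(1/\epsilon)$ as $\epsilon\to0$, for some $\lambda>0$ and some integer $m\ge0$. Taking $f(\theta)=\|\omega(\theta)-\omega_0\|^2$ gives
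\begin{equation}\label{eq:doubling}
\bar\Pi(\mathcal B_{x\epsilon})\le c\,x^\lambda\,\bar\Pi(\mathcal B_\epsilon)\qquad\text{for all }x\ge1\text{ and small }\epsilon.
\end{equation}

By \citet[Theorem 2.4]{ggv}, the posterior contracts in $d_H$ at a rate $\epsilon_N\to0$, with $N\epsilon_N^2$ bounded away from zero, under two conditions. First, for each $\epsilon\ge\epsilon_N$, the $\epsilon/2$-packing number of $\{\epsilon\le d_H(P_\omega,P_{\omega_0})\le2\epsilon\}$ in the model is at most $e^{N\epsilon_N^2}$. Second, for a universal $c_0>0$ and all sufficiently large $j$,
\[
\bar\Pi\{j\epsilon_N<d_H(P_\omega,P_{\omega_0})\le2j\epsilon_N\}\le e^{c_0N\epsilon_N^2j^2}\,\bar\Pi(\mathcal K_{\epsilon_N}).
\]
By \eqref{eq:local} and \eqref{eq:equiv}, the packing numbers within $\mathcal B_\delta$ are bounded by a constant. By \eqref{eq:equiv} and \eqref{eq:doubling}, the ratio of the two prior masses is at most $cj^\lambda$. Both conditions hold with $\epsilon_N=A/\sqrt N$ for a large constant $A$, and \eqref{eq:equiv} completes part (2).

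\emph{Normal approximation.} Suppose also that $\omega_0$ is not a critical value. Then $\theta\mapsto\omega(\theta)$ is a proper submersion over a neighborhood of $\omega_0$. In suitable local coordinates it is a projection. A finite partition of unity therefore shows that $\bar\Pi$ has a continuous positive density near $\omega_0$.

The Bernstein--von Mises theorem \citep[Theorem 10.1]{vdv} gives the stated limit under four conditions: such a prior density, differentiability in quadratic mean, nonsingular information, and uniformly consistent tests of $\omega_0$ against $\{\|\omega-\omega_0\|\ge\epsilon\}$ for each $\epsilon>0$. Lemma \ref{lem:ident}(2) supplies the second and third. Within $\mathcal B_\delta$, the alternative is Hellinger compact and separated from $P_{\omega_0}$, so the tests exist.

Finally, let $M\ge KP$. The image of $\theta\mapsto\omega(\theta)$ then has interior, so the critical points of this polynomial map lie in a proper algebraic set. By Sard's theorem, the critical values form a null set. Their preimage is also null, since the map is a submersion away from its critical points. Together with Lemma \ref{lem:generic}, this proves part (3). \qed

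\subsection{Proof of Corollary \ref{cor}}

The posterior of the relabeled $Z_i$ is the average, under $\Pi_N$, of its conditional law given $(\bt_i,Y_i)$ at $\bar\omega$. By Scheff\'e's lemma, that law is continuous in $\bar\omega$ in total variation. Part (1) now follows from Theorem \ref{thm:main}(2).

For part (2) we use Doob's argument, as \citet{miller} did for finite mixtures. Let $\mathcal P_K$ be the set of laws $P_{\omega(\theta)}$ with $K$ features and $\omega(\theta)$ regular. These sets are disjoint by Lemma \ref{lem:ident}(1). Each is a continuous image of an open Euclidean set, so it is $\sigma$-compact and hence Borel in the weak topology. By Lemma \ref{lem:generic}, the prior charges only regular parameters. Under the joint law of the parameter and the data, the empirical measure therefore converges almost surely to a member of $\mathcal P_K$. Thus $K$ is almost surely a measurable function of the infinite data sequence, and martingale convergence shows that the posterior probability of its true value tends to one. By Fubini's theorem this holds for prior-almost every $\theta_0$, and by Assumption \ref{as:prior} for Lebesgue-almost every $\theta_0$. \qed

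\end{document}
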